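# Capacity Scaling of Very Noisy Binary Relay Channels with Finite-State Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent counterexample to a proposed capacity formula for the relay channel consists of a noiseless direct link and two binary symmetric hops. We ask how the rate of this channel depends on the relay's memory. Let each hop have crossover probability $(1-\rho)/2$ with $\rho\to0$, and let the relay have a clock and $S$ states. The rate added by the relay is $O(\rho^4)$ according to the formula, and $\Theta(\rho^2)$ with unlimited memory. We show that it is $\rho^{4+o(1)}$ for $2\le S=o(\log(1/\rho))$, and $\rho^{8/3+o(1)}S^{2/3}$ for $\log(1/\rho)\ll S\le1/\rho$. More generally, take any fixed number $d\ge2$ of such hops, with $S=\rho^{-\alpha+o(1)}\gg\log(1/\rho)$ states at each relay and $0\le\alpha\le1$. Then the exponent of $\rho$ is exactly $3-\alpha-(1-\alpha)3^{1-d}$. The converses hold for all codes and all $S$-state relays.

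## 1 Introduction

The relay channel of van der Meulen [1] describes a sender and a receiver helped by an intermediate node. Its two basic schemes, decode-forward and compress-forward, are due to Cover and El Gamal [2]. Both assume that the relay can store arbitrarily long blocks.

Ponniah [3] recently proposed that the capacity is the largest of a decode-forward rate and two compress-forward rates. Shiu [4] disproved this with a channel made of a noiseless one-bit direct link and two binary symmetric hops. Write their crossover probability as $(1-\rho)/2$. Shiu takes $\rho=1/2$, but his strong data-processing argument applies to every $\rho$ and bounds the proposed formula by $1+\rho^4$. A relay that decodes a sub-message achieves $1+\Theta(\rho^2)$. Shiu traces the difference to the relay's joint processing of many observations.

This raises a quantitative question: *how much of the lost factor $\rho^2$ can a relay recover with a given amount of memory?* We answer it as $\rho\to0$, for relays with a clock and $S$ states. If $2\le S=o(\log(1/\rho))$, the exponent $4$ is correct. As soon as $S/\log(1/\rho)\to\infty$, exponent $8/3$ is achievable. A constant fraction of the unrestricted relay rate needs $\Theta(1/\rho)$ states. We also solve the problem for any fixed number of hops. For instance, with about $\log^2(1/\rho)$ states per relay, the exponents for two, three and four hops are
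$$8/3,\qquad 26/9,\qquad 80/27,$$
whereas symbol-by-symbol forwarding gives $4$, $6$ and $8$.

Line networks with restricted relays have been studied under a limit on the processing block length [5] and in terms of packet storage [6]. Closer to our methods is the coin problem, in which a finite-state machine must decide which way a coin is biased. Brody and Verbin [7] and Steinberger [8] bounded the bias detectable with a constant number of states. Braverman, Garg and Zamir [9] showed that, with $n$ samples, the threshold between logarithmically and polynomially many states lies at bias $n^{-1/3}$. This is the origin of our cube roots. Lemmas 2–4 are quantitative forms of ideas from these works and from [10, 11], and we prove them in the form we need.

Bounds for the coin problem concern a single final decision. A relay instead transmits in every slot, and the next relay chooses adaptively how to use that stream. The main step of this paper is a converse that handles a cascade of such streams (Section 3.4). It matches a scheme in which every relay uses a different block length. We are not aware of earlier capacity results of this kind.

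Section 2 gives the model and the theorems. Section 3 proves the lower bounds and then the upper bounds. Section 4 discusses what remains open.

### Notation

Binary symbols take values $\pm1$. A binary symmetric channel (BSC) of *bias* $b$ has crossover probability $(1-b)/2$, and its capacity lies between $b^2/2$ and $b^2$. Information is measured in bits, $\log$ is to base $2$, and $\ln$ is natural. We write $[n]=\{1,\dots,n\}$ and $x_{\mathcal I}=\prod_{t\in\mathcal I}x_t$. Finally, $u\doteq v$ means $u/v=\rho^{o(1)}$ as $\rho\to0$.

## 2 Finite-State Relay Channel and Main Results

Fix $d\ge2$ and $0<\rho\le1/2$. In each slot the source sends a binary pair $(A_t,B_t)$. The symbol $B_t$ reaches the destination without noise. The symbol $A_t$ enters a line of $d$ independent memoryless BSCs of bias $\rho$, whose last output $Z_t$ is seen by the destination.

We number the hops *from the destination*. Hop $d$ starts at the source, and relay $i\in[d-1]$ listens to hop $i+1$ and feeds hop $i$. The channel of [4] is the case $d=2$, $\rho=1/2$.

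An *$S$-state relay* with received symbols $Y_t$ and transmitted symbols $X_t$ consists of

- a fixed initial state $\Sigma_0\in[S]$;
- output maps $f_t:[S]\to\{\pm1\}$, with $X_t=f_t(\Sigma_{t-1})$;
- update maps $g_t:[S]\times\{\pm1\}\to[S]$, with $\Sigma_t=g_t(\Sigma_{t-1},Y_t)$.

The maps may depend on $t$, the block length and the code. The source and the destination are unrestricted.

Let $C_d(\rho,S)$ be the supremum of the rates achievable with vanishing average error probability when every relay has $S$ states, and put
$$\Gamma_d(\rho,S)=C_d(\rho,S)-1 .$$
Allowing fresh randomness in the relay maps does not change this quantity, since a good realization can be fixed in advance.

**Theorem 1.** *Fix $d\ge2$, and let $\rho\to0$ with $S=S(\rho)\ge2$.*

*(i) If $S=o(\log(1/\rho))$, then $\Gamma_d(\rho,S)\doteq\rho^{2d}$.*

*(ii) If $S\ge c\log(1/\rho)$ for a constant $c>0$, then $\Gamma_d(\rho,S)\ge\rho^{2d-c'}$ for some $c'>0$ and all small $\rho$.*

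*(iii) If $S/\log(1/\rho)\to\infty$ and $S\doteq\rho^{-\alpha}$ with $\alpha\in[0,1]$, then*
$$\Gamma_d(\rho,S)\doteq\rho^{\lambda_d},\qquad \lambda_d=3-\alpha-\frac{1-\alpha}{3^{d-1}} .$$

For the three-node channel with polynomially many states, the bounds match up to constants.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<\rho\le1/2$ and $S\ge2$,*
$$\Gamma_2(\rho,S)\le C\min\{\rho^2,\ \rho^{8/3}S^{2/3}\}.$$
*For every $\epsilon>0$ there is $c_\epsilon>0$ such that $\Gamma_2(\rho,S)\ge c_\epsilon\min\{\rho^2,\rho^{8/3}S^{2/3}\}$ whenever $S\ge\rho^{-\epsilon}$.*

## 3 Bounds and Proofs

By Fano's inequality and $H(B^n)\le n$,
$$\Gamma_d(\rho,S)\le\limsup_{n\to\infty}\frac1n\max I(A^n;Z^n),\tag{1}$$
where the maximum is over input laws and $S$-state relays. Forwarding needs two states and gives a BSC of bias $\rho^d$. Together with data processing in (1), this shows that
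$$\rho^{2d}/2\le\Gamma_d(\rho,S)\le\rho^2\qquad(S\ge2).\tag{2}$$

### 3.1 Lower Bounds

The basic step is a stopped random walk.

**Lemma 1.** *Let $K\ge1$ be an integer, $b\in(0,1]$ and $x\in\{\pm1\}$. Run a walk from $0$ with independent $\pm1$ steps of mean $bx$, until it reaches $\pm K$ or has made $K^2$ steps. Given its final position $Q$, draw a sign of mean $Q/K$. This sign has mean $b'x$, where $b'>0$ does not depend on $x$ and*
$$1/b'\le2+2/(Kb).$$

*Proof.* By symmetry take $x=1$. Let $N$ be the number of steps and $u=\mathbb EN/K^2$. Wald's identity gives $b'=bKu$. Each step raises the squared position by at most $1+2bK$ in conditional expectation, so $\Pr(|Q|=K)\le(1+2bK)u$. Also $\Pr(|Q|<K)\le\Pr(N=K^2)\le u$. Adding gives $1\le2(1+bK)u$. ∎

An *$(S,T)$-amplifier of gain $a$* is a randomized $S$-state relay that works in blocks of $T$ slots. Throughout each block it transmits one sign, computed from the previous block. If the inputs in that block are i.i.d. with mean $bx$, the sign must have mean $b'x$, where $b'$ does not depend on $x$ and $b'\ge\frac15\min\{1,ab\}$.

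As in [9], we build an amplifier by a recursion that avoids keeping a stack.

**Lemma 2.** *(a) Suppose that integers $K_0,\dots,K_L\ge4$ satisfy $2\sum_j(2K_j+1)\le S$ and $K_0^2\prod_{j\ge1}K_j^3\le T$. Then there is an $(S,T)$-amplifier of gain $\prod_j(K_j/2)$.*

*(b) If $S\ge2$, $T\ge S^2$ and $K^*:=S/(12\ln T)\ge16$, there is one of gain $\frac16(2/5)^L(ST)^{1/3}$ for some $L\le1+\ln T/(3\ln K^*)$.*

*Proof.* (a) Routine $0$ runs the walk of Lemma 1 with $K=K_0$, using one input per step. It takes $2K_0+1$ states and $K_0^2$ slots.

Routine $j$ runs the walk with $K=K_j$, and obtains each step by calling routine $j-1$. It has rounds $r=0,\dots,K_j^2-1$. Round $r$ has one phase for each position $u\in(-K_j,K_j)$ with $u\equiv r\pmod2$, hence at most $K_j$ phases. In the phase for $u$, a walker at $u$ calls routine $j-1$ and then moves, while a walker elsewhere waits. By parity, a walker that has not stopped moves exactly once per round.

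During a call, the clock identifies $u$, so $u$ need not be stored. Routine $j$ therefore adds at most $2K_j+1$ states and multiplies the duration by at most $K_j^3$.

Different calls read disjoint inputs, so Lemma 1 applies. The output biases satisfy $1/b_j\le2+(2/K_j)/b_{j-1}$, with $b_{-1}=b$. Since $2/K_j\le1/2$, we get $1/b_L\le4+1/(ab)$ for $a=\prod_j(K_j/2)$. Holding the previous block's sign doubles the number of states.

(b) Put
$$K_0=\lfloor S/12\rfloor,\qquad U=T/K_0^2\ge144,\qquad L=\Big\lceil\frac{\ln U}{3\ln K^*}\Big\rceil\le\ln T,$$
and $K_j=\lfloor U^{1/(3L)}\rfloor\le K^*$ for $j\ge1$. We have $U^{1/(3L)}\ge4$. This is clear for $L=1$, and for $L\ge2$ it follows from $U^{1/(3L)}\ge\sqrt{K^*}$. The conditions of (a) hold, and the gain is at least
$$\tfrac12K_0(2/5)^LU^{1/3}\ge\tfrac16(2/5)^L(ST)^{1/3}.\qquad∎$$

We now combine amplifiers along the line. Hold the input of hop $i$ constant on consecutive blocks of $\tau$ slots. Say that the last $i$ hops *simulate* $(\tau,\kappa)$ if the destination can then obtain these block values through a memoryless BSC of bias at least $\kappa$. Hop $1$ simulates $(\tau_1,\kappa_1)=(1,\rho)$.

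Suppose that the last $i$ hops simulate $(\tau_i,\kappa_i)$. By Lemma 1, applied at the destination, they also simulate $(\tau_{i+1},1/4)$ with $\tau_{i+1}=\lceil1/\kappa_i\rceil^2\tau_i$. Let relay $i$ be an $(S,\tau_{i+1})$-amplifier of gain $a_i$, and delay the downstream schedules by one block. Then the last $i+1$ hops simulate $(\tau_{i+1},\kappa_{i+1})$ with $\kappa_{i+1}=\frac1{20}\min\{1,a_i\rho\}$. An outer code gives
$$\Gamma_d(\rho,S)\ge\kappa_d^2/(2\tau_d).\tag{3}$$

*Lower bound in Theorem 1(iii).* First let $\alpha<1$. For small $\rho$ we have $S^2\le\tau_{i+1}\le\rho^{-O(1)}$, so Lemma 2(b) applies with $L=o(\log(1/\rho))$. As long as the minimum defining $\kappa_{i+1}$ is attained by $a_i\rho$, we obtain
$$\tau_1=1,\quad\kappa_1\doteq\rho,\qquad\tau_{i+1}\doteq\tau_i/\kappa_i^2,\quad\kappa_{i+1}\doteq\rho(S\tau_{i+1})^{1/3}.\tag{4}$$
By induction, the solution is
$$\kappa_i^2/\tau_i\doteq\rho^{\lambda_i},\qquad\kappa_{i+1}\doteq\rho^{(1-\alpha)3^{-i}}.\tag{5}$$
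In particular $a_i\rho\to0$ at every step, which justifies (4). Now (3) gives the claim. The case $\alpha=1$ follows by monotonicity in $S$.

*Theorem 1(ii).* Let every relay except relay $1$ forward. Take $T=\lceil1/\rho\rceil^2$, and apply Lemma 2(a) with all $K_j=4$ and $L+1=\min\{\lfloor S/18\rfloor,\lfloor\log_{64}T\rfloor\}$. The gain $a=2^{L+1}$ satisfies $\rho^{-\Omega(1)}\le a\le T^{1/6}$. As in (3), the rate is $\Omega(a^2\rho^{2d})$.

*Lower bound in Theorem 2.* By (2) and monotonicity, we may assume that $\epsilon\le1/2$, that $\rho$ is small in terms of $\epsilon$, and that $S\le1/\rho$. Lemma 2(b) then applies to $T=\tau_2=\lceil1/\rho\rceil^2$ with $L=O(1/\epsilon)$. Hence $\kappa_2=\Omega_\epsilon((S\rho)^{1/3})$, and (3) gives the claim.

### 3.2 Sensitivity of a Finite-State Relay

Both converses rest on the following estimate.

**Lemma 3.** *Let $\Sigma_0,\dots,\Sigma_T$ be a time-inhomogeneous Markov chain on $S$ states, with $\Sigma_0$ fixed. Let $\mathcal E$ be an event determined by $\Sigma_T$, with probability $q>0$. Put*
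$$M_t=\Pr(\mathcal E\mid\Sigma_t),\qquad V=\sum_{t=1}^T\mathbb E|M_t-M_{t-1}|.$$
*Then*

*(a) $V\le q\,(4ST)^{1/3}\ln^{2/3}(1/q)$;*

*(b) $V\le4q\,(140/\epsilon^2)^{S+1}(2T/q)^\epsilon$ for every $\epsilon\in(0,1]$.*

*Proof of (a).* For each $t$ and each positive value $m$ of $M_{t-1}$, let
$$\pi=\Pr(M_{t-1}=m),\qquad \Delta=\mathbb E\big[\,|M_t-m|\ \big|\ M_{t-1}=m\big].$$
The sums below run over these pairs $(t,m)$, of which there are at most $ST$. Thus $V=\sum\pi\Delta$.

Pinsker's inequality gives $\mathbb E[M_t\ln(M_t/m)\mid M_{t-1}=m]\ge\Delta^2/(2m)$. Telescoping $\mathbb E[M_t\ln M_t]$ yields
$$\sum\pi\Delta^2/m\le2q\ln(1/q).\tag{6}$$

Next let $M'$ be an independent copy of $M$, and put $\psi(u,v)=uv\ln\max\{u,v\}$. This function is convex in each variable. So $\mathbb E\psi(M,M')$ does not decrease when we advance first $M$ and then $M'$ by one step. On the event $M_{t-1}=M'_{t-1}=m$, advancing $M$ raises the conditional expectation by
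$$m\,\mathbb E[M_t\ln^+(M_t/m)\mid M_{t-1}=m]\ \ge\ m\,\mathbb E[(M_t-m)^+\mid M_{t-1}=m]=m\Delta/2 .$$
The expectation starts at $q^2\ln q$ and ends at $0$. Hence
$$\sum\pi^2m\Delta\le2q^2\ln(1/q).\tag{7}$$
Since $\pi\Delta=(\pi\Delta^2/m)^{1/3}(\pi^2m\Delta)^{1/3}\cdot1$, Hölder's inequality with (6) and (7) proves (a).

*Proof of (b).* We use the collision and random restriction method of [7, 8]. Let $v(T,S)$ be the supremum of $\sum_t\mathbb E|M_t-M_{t-1}|$ over all such chains and all martingales $M_t=\mathbb E[F\mid\Sigma_t]$ with $F=F(\Sigma_T)\in[0,1]$. We first show by induction on $S$ that
$$v(T,S)\le(140/\epsilon^2)^S\,T^\epsilon.\tag{8}$$
The case $S=1$ is trivial.

Realize the transitions by independent random maps $g_t:[S]\to[S]$, and take independent copies $g_t'$. Order the states at time $t$ by the expected value of $F$ when started from them, breaking ties arbitrarily. Let $g_t^+(s)$ and $g_t^-(s)$ be the larger and the smaller of $g_t(s)$ and $g'_t(s)$. With independent fair signs $Y_t$, the recursion $\Sigma_t=g_t^{Y_t}(\Sigma_{t-1})$ gives the same Markov chain. Jensen's inequality gives
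$$\mathbb E|M_t-M_{t-1}|\le2\,\mathbb E[Y_tF].$$

Call $t$ *active* if $g_t^+\ne g_t^-$. At an active time one of the two maps is not a bijection, because two pointwise ordered bijections are equal. Declare each time *hidden* independently with probability $1/2$. Let $\mathcal G$ record all the maps, the hidden set, and the signs at the other times. Signs at inactive times do not affect $F$, so
$$\sum_t\mathbb E|M_t-M_{t-1}|\le4\,\mathbb E\sum_{t\text{ active and hidden}}\mathbb E[Y_tF\mid\mathcal G].\tag{9}$$

A *cut* is an active, non-hidden time at which $g_t^{Y_t}$ is not a bijection. Given the maps, active times are cuts independently, each with probability at least $1/4$. Given $\mathcal G$, the states form a Markov chain with at most $S-1$ possible values at each cut. Put $\widetilde M_t=\mathbb E[F\mid\mathcal G,\Sigma_t]$.

The expected number of active times after the last cut is at most $3$, and each contributes at most $1$ to the inner sum in (9). The earlier times split into intervals $(t',t'']$, where $t''$ is a cut and $t'$ is the previous cut or $0$. For hidden $t$ in such an interval,
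$$\mathbb E[Y_tF\mid\mathcal G]=\mathbb E[Y_t(\widetilde M_{t''}-\widetilde M_{t'})\mid\mathcal G]\le\mathbb E\big[|\widetilde M_{t''}-\widetilde M_{t'}|\ \big|\ \mathcal G\big].$$

Let $N_r$ count the intervals with exactly $r$ active times other than the cut. Then $\mathbb EN_r\le T(3/4)^r$. Observe the chain only at time $0$ and at the endpoints of these intervals. This shows that the right-hand sides above, one per interval, sum to at most $v(2N_r,S-1)$.

Write $D=(140/\epsilon^2)^{S-1}$. The induction hypothesis, concavity, and $1-(3/4)^\epsilon\ge\epsilon/4$ give
$$v(T,S)\le12+4D(2T)^\epsilon\sum_{r\ge1}r(3/4)^{\epsilon r}\le12+128DT^\epsilon/\epsilon^2 .$$
This proves (8), and hence (b) when $q>1/2$.

For $q\le1/2$, run $k=\lceil1/q\rceil$ independent copies of the chain in sequence, and consider the event that $\mathcal E$ occurs in at least one. This needs one extra absorbing state. The new martingale has variation $k(1-q)^{k-1}V\ge V/(4q)$. Hence $V\le4q\,v(kT,S+1)$, and (b) follows from (8). ∎

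### 3.3 Upper Bound for Two Hops

We use the following strong data-processing inequality.

**Theorem 3** ([12]; see also [13]). *If $U\to X\to Z$ is a Markov chain and $X\to Z$ is a BSC of bias $\rho$, then $I(U;Z)\le\rho^2I(U;X)$.*

Put $T=\lceil\rho^{-2}\rceil$ and $\kappa=3(S\rho)^{1/3}$. If $\kappa>1$, the upper bound in Theorem 2 follows from (2), so assume $\kappa\le1$.

Consider a segment of at most $T$ slots, with a fixed initial relay state and source input $a$. For $u\in[0,1]$, let $P_u$ be the law of the final state when the relay's inputs are independent with means $\theta_t=u\rho a_t$. These laws have a common support. We claim that
$$\chi^2(P_1\|P_0)=O(\kappa^2).\tag{10}$$

Fix a set $\mathcal E$ of final states with $0<P_0(\mathcal E)<1$, and let $q=P_u(\mathcal E)$. Define $M_t$ as in Lemma 3, and let $M_t^\pm=\Pr(\mathcal E\mid\Sigma_{t-1},Y_t=\pm1)$. Then
$$\frac{\partial q}{\partial\theta_t}=\frac12\mathbb E[M_t^+-M_t^-],\qquad\mathbb E|M_t-M_{t-1}|\ge\frac{1-\theta_t^2}2\,\mathbb E|M_t^+-M_t^-|.$$
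Since $\rho(4ST)^{1/3}/(1-\rho^2)\le\kappa$, Lemma 3(a) shows that $\ell(u)=\ln(1/q)$ satisfies $|\ell'|\le\kappa\ell^{2/3}$. Thus $|(\ell^{1/3})'|\le1/3$, and
$$|\ell(1)-\ell(0)|\le\kappa\big(\ell(0)^{1/3}+\tfrac13\big)^2 .$$

Let $\Xi=\kappa^{-1}\ln(P_1/P_0)$. Applying the last inequality to the sets $\{\Xi\ge v\}$ and $\{\Xi\le-v\}$ gives
$$P_0(|\Xi|\ge v)\le2\exp\big(-(\sqrt v-\tfrac13)^3\big)\qquad(v\ge1).$$
Therefore $\chi^2(P_1\|P_0)\le\kappa^2\,\mathbb E_{P_0}[\Xi^2e^{2|\Xi|}]=O(\kappa^2)$, which is (10). As $P_0$ does not depend on $a$, the channel from the segment's input to its final state has capacity $O(\kappa^2)$.

Following [13], we replace the last hop by an erasure channel whose output $\widetilde Z_t$ shows $X_t$ with probability $\rho^2$. We do this one slot at a time. If $\Omega$ denotes the outputs in all other slots, Theorem 3 gives
$$I(A^n;Z_t\mid\Omega)\le\rho^2I(A^n;X_t\mid\Omega)=I(A^n;\widetilde Z_t\mid\Omega).$$
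Hence $I(A^n;Z^n)\le I(A^n;\widetilde Z^n)$.

Now reveal the erasure pattern, the state $\Sigma_{t-1}$ for every unerased $t$, and the state at every multiple of $T$. These determine $\widetilde Z^n$. The revealed times are independent of $A^n$. They delimit segments of length at most $T$, whose expected number is at most $2n\rho^2$. By the chain rule and (10),
$$I(A^n;Z^n)=O(n\rho^2\kappa^2)=O(n\rho^{8/3}S^{2/3}).$$
With (1), this completes the proof of Theorem 2. ∎

### 3.4 Upper Bound for Any Number of Hops

The erasure argument uses the fact that the channel after the relay is memoryless. This fails when that channel contains further relays. We instead use a norm that can be passed upstream through the whole line.

Let $W(o|x)$ be a channel from $\{\pm1\}^\tau$ to a finite set, and let $W_0$ be its output law under uniform input. On the support of $W_0$, expand
$$W(o|x)=W_0(o)\sum_{\mathcal I\subseteq[\tau]}w_{\mathcal I}(o)\,x_{\mathcal I}.$$
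Here $w_\emptyset=1$, and every other $w_{\mathcal I}$ has mean zero under $W_0$. For $p\ge2$ and $\nu\in\{1,2\}$, define
$$\|W\|_{p,\nu}=\sup\Big\{\Big\|\sum_{\mathcal I\ne\emptyset}\sigma_{\mathcal I}w_{\mathcal I}\Big\|_{L^p(W_0)}:\ \sigma_{\mathcal I}\in\mathbb R,\ |\sigma_{\mathcal I}|\le\nu^{|\mathcal I|}\Big\}.$$
The choice $\sigma_{\mathcal I}=x_{\mathcal I}$ bounds $\chi^2(W(\cdot|x)\|W_0)$, so
$$\text{capacity of }W\ \le\ \|W\|_{p,\nu}^2\log e .\tag{11}$$
Allowing all arrays $\sigma$ will let us substitute the response of an upstream relay for the input.

To avoid very small probabilities, we work with *$\gamma$-perturbed* relays, where $0<\gamma\le1/2$. Over a block of $\tau$ slots, such a relay is modified in two ways, using independent randomness:

- after each update, with probability $\gamma$, its state is reset to a uniform state;
- with probability $\gamma$, its transmissions in the whole block are replaced by uniform signs.

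Let $G=G(\tau)$ be either of the quantities
$$G_{\rm a}=4(S\tau)^{1/3}\ln^{2/3}(eS/\gamma),\qquad G_{\rm b}=8(140/\epsilon^2)^{2S+1}(2\tau S/\gamma)^\epsilon,$$
where $\epsilon\in(0,1]$. The next lemma uses the induction on Fourier degree from [10, 11].

**Lemma 4.** *Feed a $\gamma$-perturbed $S$-state relay with uniform signs $Y_1,\dots,Y_\tau$, starting from a fixed state. Let $q_t(s)=\Pr(\Sigma_t=s)$, and for $\mathcal I\subseteq[\tau]$ and $\mathcal J\subseteq[t]$ let*
$$c_{t,s}(\mathcal I,\mathcal J)=\mathbb E\big[X_{\mathcal I\cap[t]}\,Y_{\mathcal J}\,\mathbf 1\{\Sigma_t=s\}\big].$$
*Then $\sum_{|\mathcal J|=k}|c_{t,s}(\mathcal I,\mathcal J)|\le G^kq_t(s)$ for all $k\ge0$, $0\le t\le\tau$, $s$ and $\mathcal I$.*

*Proof.* The second modification multiplies each coefficient by $1$ or $1-\gamma$, so we may ignore it. The cases $k=0$ and $t=0$ are clear.

Let $k\ge1$. If $\max\mathcal J=u$, the Markov property gives
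$$c_{t,s}(\mathcal I,\mathcal J)=\sum_{s'}c_{u-1,s'}(\mathcal I,\mathcal J\setminus\{u\})\,\beta_u(s'),$$
where
$$\beta_u(s')=\mathbb E\big[Y_uX_{\mathcal I\cap\{u,\dots,t\}}\mathbf 1\{\Sigma_t=s\}\ \big|\ \Sigma_{u-1}=s'\big].$$
By induction on $k$, it suffices to prove that $\sum_{u,s'}q_{u-1}(s')|\beta_u(s')|\le Gq_t(s)$.

Let $N_u$ be the conditional expectation of $X_{\mathcal I\cap[t]}\mathbf 1\{\Sigma_t=s\}$ given the history up to time $u$. Given the history up to time $u-1$, the mean of $Y_u(N_u-N_{u-1})$ is $\pm\beta_u(\Sigma_{u-1})$. So the sum in question is at most $\sum_u\mathbb E|N_u-N_{u-1}|$.

The process $N$ is a difference of two martingales of the kind in Lemma 3, for the $2S$-state chain $(\Sigma_u,X_{\mathcal I\cap[u]})$. Both events have probability at most $q_t(s)$, and $q_t(s)\ge\gamma/S$. The functions $q\ln^{2/3}(e/q)$ and $q^{1-\epsilon}$ are nondecreasing on $(0,1]$. Lemma 3 therefore gives the bound $Gq_t(s)$. ∎

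The next lemma shows that almost $\kappa^{-2}$ channels of norm $\kappa$ can be used in sequence, even when they are chosen adaptively. It is analogous to advanced composition in differential privacy [14].

**Lemma 5.** *Let $W$ consist of $m$ channels used in sequence on disjoint groups of inputs, with $\tau$ inputs in total. Each channel may depend on the earlier outputs, and has $\|\cdot\|_{p,2}\le\kappa$ for every such history. If $2^p\ge\tau$ and $p\kappa\sqrt m\le1/10$, then $\|W\|_{p,1}\le1/4$.*

*Proof.* Work under $W_0$. Each $w_{\mathcal I}$ is the product of the corresponding coefficients $w^{(j)}$ of the $m$ channels. For an array with $|\sigma_{\mathcal I}|\le1$, let
$$H_j(\sigma)=\sum_{\mathcal I}\sigma_{\mathcal I}w_{\mathcal I},$$
where $\mathcal I$ runs over all subsets of the first $j$ groups, including $\emptyset$. Put $\mu=\max_j\sup_\sigma\|H_j(\sigma)\|_p<\infty$.

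Write $\sigma^{\mathcal J}_{\mathcal I}=\sigma_{\mathcal I\cup\mathcal J}$. Then
$$D_j:=H_j(\sigma)-H_{j-1}(\sigma)=\sum_{\mathcal J}H_{j-1}(\sigma^{\mathcal J})\,w^{(j)}_{\mathcal J},$$
where $\mathcal J$ runs over the nonempty subsets of group $j$. Given the earlier outputs, $D_j$ has mean zero and $L^p$ norm at most $\kappa\max_{\mathcal J}2^{-|\mathcal J|}|H_{j-1}(\sigma^{\mathcal J})|$. Bounding the maximum of the $p$th powers by their sum gives
$$\mathbb E|D_j|^p\le(\kappa\mu)^p\big((1+2^{-p})^\tau-1\big)\le(2\kappa\mu)^p .$$

Burkholder's inequality [15] states that $\|\sum D_j\|_p\le(p-1)\|(\sum D_j^2)^{1/2}\|_p$ for martingale differences and $p\ge2$. With Minkowski's inequality, it gives
$$\|H_j(\sigma)-\sigma_\emptyset\|_p\le2p\kappa\mu\sqrt m\le\mu/5 .$$
Hence $\mu\le1+\mu/5$. Thus $\mu\le5/4$ and $\|W\|_{p,1}\le\mu/5\le1/4$. ∎

We now move one hop upstream.

**Lemma 6.** *Let $W$ have $\tau$ inputs and satisfy $\|W\|_{p,1}\le1/4$. Form a channel $W'$ by passing the input through a BSC of bias $\rho$, then through a $\gamma$-perturbed $S$-state relay with a fixed initial state, and then through $W$. Its output is the output of $W$ together with the relay's final state. If $\rho G\le1/4$, $p'\ge2$ and $p\ge2p'\log(1/\gamma)$, then*
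$$\|W'\|_{p',2}\le15\rho G .$$

*Proof.* Given the input $a$, the relay's observations have density $\prod_t(1+\rho a_ty_t)$ with respect to the uniform law. Hence
$$W'(o,s|a)=W_0(o)\sum_{\mathcal I,\mathcal J}w_{\mathcal I}(o)\,c_{\tau,s}(\mathcal I,\mathcal J)\,\rho^{|\mathcal J|}a_{\mathcal J}.\tag{12}$$
All norms and expectations of functions of $o$ below are taken under $W_0$.

The terms with $\mathcal J=\emptyset$ give $W_0'(o,s)=q_\tau(s)W_0(o)(1+\xi_s(o))$. Since $|c_{\tau,s}(\mathcal I,\emptyset)|\le q_\tau(s)$, we have $\|\xi_s\|_p\le1/4$, and so $\Pr(\xi_s<-1/2)\le2^{-p}$. The second modification of the relay guarantees $1+\xi_s\ge\gamma$. Thus
$$\mathbb E(1+\xi_s)^{-2p'}\le2^{2p'}+\gamma^{-2p'}2^{-p}\le3^{2p'}.\tag{13}$$

In the remaining terms of (12), replace $a_{\mathcal J}$ by any $\sigma_{\mathcal J}$ with $|\sigma_{\mathcal J}|\le2^{|\mathcal J|}$, and write the result as $q_\tau(s)W_0(o)\zeta_s(o)$. By Lemma 4, the coefficient of each $w_{\mathcal I}$ in $\zeta_s$ has absolute value at most $\sum_{k\ge1}(2\rho G)^k\le4\rho G$. Therefore
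$$\|\zeta_s\|_p\le4\rho G\,(1+\tfrac14)=5\rho G .$$
By Cauchy–Schwarz, (13) and $p\ge2p'$, the $p'$th power of the norm we must bound is
$$\sum_sq_\tau(s)\,\mathbb E\big[|\zeta_s|^{p'}(1+\xi_s)^{1-p'}\big]\le(5\rho G)^{p'}3^{p'-1}.\qquad∎$$

*Upper bounds in Theorem 1.* For (iii), the case $\alpha=1$ follows from (2), so let $\alpha<1$ and take $G=G_{\rm a}$. For (i), take $G=G_{\rm b}$ with $\epsilon=S/\ln(1/\rho)\to0$. Put
$$\gamma=\rho^{2d+4},\qquad p_i=(2\log(1/\gamma))^{d-i+1}\doteq1,$$
and define $\tau_1=1$, $\kappa_1=2\rho$ and
$$m_i=\lfloor(10p_i\kappa_i)^{-2}\rfloor,\qquad\tau_{i+1}=m_i\tau_i,\qquad\kappa_{i+1}=15\rho\,G(\tau_{i+1}).$$

In case (iii) these numbers satisfy (4), and hence (5). In case (i) we have $G\doteq1$, so $\kappa_i\doteq\rho$ and $\kappa_i^2/\tau_i\doteq\rho^{2i}$. In both cases each $\kappa_i$ tends to zero polynomially in $\rho$. So for small $\rho$ we have $m_i\ge1$ and $\rho G\le1/4$ at every step. Also $\kappa_i\ge\rho$, which gives $\tau_d\le\rho^{-2d}\le2^{p_i}$.

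Fix arbitrary $S$-state relays, and divide time into nested blocks, where a level-$i$ block has $\tau_i$ slots. Each level-$i$ block defines a channel whose input is the sequence fed into hop $i$. At level $1$ its output is $Z_t$. At level $i+1$ its output consists of the outputs of its $m_i$ sub-blocks and the final state of relay $i$. A level-$i$ channel depends on the past only through the initial states of relays $1,\dots,i-1$, and these are part of the preceding block's output.

Perturb relay $i$ on each level-$(i+1)$ block. We claim that every perturbed level-$i$ channel has $\|\cdot\|_{p_i,2}\le\kappa_i$, whatever the initial states. At level $1$ this holds because $w_{\{1\}}(z)=\rho z$. If it holds at level $i$, Lemma 5 shows that $m_i$ consecutive blocks together have $\|\cdot\|_{p_i,1}\le1/4$. Lemma 6 then gives the claim at level $i+1$.

It remains to remove the perturbation. For a level-$d$ block with input $\mathbf A$, let $O$ and $\widetilde O$ be the original and perturbed outputs. Let $J$ indicate that some modification occurs in the block. Then $J$ is independent of $\mathbf A$, and $\Pr(J=1)\le2d\tau_d\gamma\le2d\rho^4$. Given $J=0$, the two channels coincide. By (11), for every input law,
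$$\Pr(J=0)\,I(\mathbf A;O)\le I(\mathbf A;\widetilde O\mid J)\le I(\mathbf A;\widetilde O)+H(J)\le\kappa_d^2\log e+O(\rho^3).$$

So each original level-$d$ channel has capacity $O(\kappa_d^2)$. The outputs of these channels contain $Z^n$. The chain rule and (1) give
$$\Gamma_d(\rho,S)=O(\kappa_d^2/\tau_d).$$
This is $\rho^{2d+o(1)}$ in case (i) and $\rho^{\lambda_d+o(1)}$ in case (iii). Together with (2) and Section 3.1, it proves Theorem 1. ∎

## 4 Concluding Remarks

We determined how the relay rate on the channel of [4], and on its extension to several hops, scales with memory at high noise. With $o(\log(1/\rho))$ states, every additional hop costs the full contraction factor $\rho^2$, up to $\rho^{o(1)}$. Once $S/\log(1/\rho)\to\infty$, the exponent stays below $3$ for every fixed number of hops. For $\alpha<1$, the scheme attaining the optimal exponent gives relay $i$ blocks of length $\rho^{-\lambda_i+o(1)}$. No relay in it recovers its incoming bit reliably.

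We have not found the exact exponent when $S=\Theta(\log(1/\rho))$, and for $d\ge3$ our bounds match only up to factors $\rho^{o(1)}$. The upper bounds also apply to relays without a clock, but our amplifier needs one, so the scaling for time-invariant relays remains open.
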